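# Network Formation Games with Many Tiers of Players: Convergence under a Cost Gap and the Efficiency of Rest Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Internet formation game of Meirom, Mannor and Orda when every player has its own weight and link cost. The active player may carry out any plan of link removals and accepted additions.

Suppose that minor players have weights in $[1,\omega]$, major players weigh more than any link cost, all link costs exceed $3\omega-1$, and minor players pay more than twice as much per link as major ones. Starting from the empty network, the game converges within $12\omega$ rounds in any playing order. The limit is asymptotically optimal when the major players hold a vanishing share of the weight. The factor two cannot be lowered: even the two-type game can cycle, contrary to the published convergence theorem.

For arbitrary initial networks, every rest point costs at most $3/2+o(1)$ times the optimum, and this is tight. This bound assumes bounded parameters, at least one major player, and that almost all weights lie below the link costs by a fixed margin.

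## 1 Introduction

The Internet's Autonomous Systems differ widely in importance and in what a link costs them. They also keep renegotiating their contracts. It is therefore natural to ask whether renegotiation ends, and how good the resulting network is.

Fabrikant et al. [5] introduced a game in which players trade link costs against distances, and Corbo and Parkes [3] made link formation bilateral. With identical players and link cost $c$, the price of anarchy of pairwise stability in large networks is $\Theta(\sqrt c)$ [3, 4]. Friedrich et al. [6] obtain constant bounds with more cooperation, on trees or with unrestricted coalitions. Kawald and Lenzner [8] show that best responses can cycle. In those two works a partner evaluates a whole proposal, whereas here it evaluates one link at a time.

The closest work is by Meirom, Mannor and Orda [9, 10], who consider two types of players. Their main theorem [9, Section 4.2] states that, from the empty network and in any order, the game converges in linear time to an asymptotically optimal network. They leave the multi-tier case open. Their constant bound of $3/2$ on the price of anarchy requires monetary transfers.

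We use their rules, without transfers, and prove the following.

- **Convergence with many tiers (Theorem 9).** Linear-time convergence and asymptotic optimality extend to individual weights and link costs, under the conditions in the abstract. The bounds are explicit at every network size.
- **The cost gap is necessary (Proposition 10).** Without it, the two-type game can return forever to a network that costs $5/4-o(1)$ times the optimum. Thus the theorem of [9] needs an additional hypothesis. The example uses temporary links, which the rules of [9] permit.
- **Arbitrary initial networks (Theorem 6).** Suppose the parameters are bounded, one player is major, and almost all weights are below the link costs by a fixed margin. Then the worst rest point has asymptotic ratio exactly $3/2$. No cost gap is needed. We do not claim convergence from arbitrary initial networks.

Section 2 gives the model, Section 3 the static analysis and Section 4 the dynamics. Section 5 concludes, and the appendix holds two detailed proofs.

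## 2 Model

### 2.1 Basic model

There are $N$ players. Player $i$ has a weight $w_i\ge1$ and a link cost $c_i>0$. We write $w(U)$ for the weight of a set, $W$ for the total weight, and $d$ for hop distance.

**Definition 1.** The cost of player $i$ is
$$C(i)=c_i\deg(i)+D(i),\qquad D(i)=\sum_jw_j\,d(i,j).$$
The social cost is $\mathcal S=\sum_iC(i)$, and its minimum is $\mathcal S_{opt}$.

The distance between disconnected players is a constant so large that connectivity takes priority over all other costs.

A player is *major* if its weight exceeds every link cost, and *minor* otherwise. These sets are $T_A$ and $T_B$, and we assume both are nonempty. In the *two-type game* of [9], majors have weight $A$ and link cost $c_A$, minors have weight $1$ and link cost $c_B$, and $1<c_A\le c_B<A$.

If $u$ has neighbor set $S$, then $C(u)=2(W-w_u)+e(S)$, where the *excess* is
$$e(S)=\sum_{j\in S}(c_u-w_j)+\sum_yw_y\,(d(u,y)-2)^+.\tag{1}$$
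Summing over the players gives
$$\mathcal S\ge2(N-1)W+\sum_{ij\in E}(c_i+c_j-w_i-w_j),\tag{2}$$
with equality if the diameter is at most two.

### 2.2 Plans

We use Dynamic Rules #1 and #2a of [9].

**Definition 2.** In its turn, player $u$ performs a sequence of acts. Each act removes one of its links, or adds a link that strictly lowers the other endpoint's current cost. The neighbor sets reachable in this way are *attainable*. The player moves to a cheapest attainable set, with arbitrary tie-breaking, and does nothing if its current set is cheapest. A *rest point* is a network in which nobody moves.

Three observations are immediate.

- **(O1)** Every subset of an attainable set is attainable.
- **(O2)** In a network $G$, player $u$ can replace its links into any component of $G-u$ by a single link to any node of that component.
- **(O3)** A major player can attain every set.

**Lemma 3.** Let $w_u=1$ and let all link costs be at least $2$. Let $g$ be within distance two of every node in $G-u$. If $u$ has at most one link, or is not adjacent to $g$, then the only attainable set containing $g$ is $\{g\}$.

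*Proof.* While $u$ has a link, linking to $u$ saves $g$ at most $2$, so $g$ refuses. While $g$ is the only neighbor of $u$, linking to $u$ saves any other player at most $2$, so everybody refuses. ∎

## 3 Static analysis

Every limit of the dynamics, from any initial network, is a rest point. In this section all weights and link costs are at most a fixed integer $\Gamma$. Asymptotic notation refers to $N\to\infty$.

### 3.1 Properties of rest points

A rest point is connected, and no two players both gain from a new link between them. In particular, its diameter is at most $\Gamma+1$. The first lemma adapts a shortest-path-tree comparison of Albers et al. [1].

**Lemma 4.** At a rest point, for every player $v$ and every set of players $U$,
$$\sum_{u\in U}C(u)\le|U|\,(W+D(v))+O(N).$$

*Proof.* Fix a breadth-first tree rooted at $v$, and let $s(u)$ be the size of the subtree of $u$. A player $u\ne v$ can drop all its links and link to $v$. Every $y$ outside its subtree is then within distance $1+d(v,y)$. Next, $u$ links in turn to each descendant that is still farther than $\Gamma+1$. Each of them accepts.

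Hence $C(u)\le W+D(v)+O(s(u))$, which also holds for $u=v$. Finally, $\sum_us(u)\le(\Gamma+2)N$. ∎

The next lemma shows that a link to a major player makes many other links available. Fix a major $a$ and let $Q=\{y:d(a,y)\ge3\}$. Build a set $Z$ by starting from $\{a\}\cup Q$ and repeatedly adding any player that is at distance at least three from more than $\Gamma$ current members. Let $Y$ be the complement of $Z$. By construction,

> $(*)$ every $y\in Y$ is within distance two of all but at most $\Gamma$ members of $Z$.

Call a player *anchored* if it has a neighbor in $Y$.

**Lemma 5.** Every $u\ne a$ can attain every subset of $Z\setminus\{u\}$. Consequently, at a rest point every unanchored player other than $a$ is adjacent to $a$.

*Proof.* Let $u$ drop its links, link to $a$, and approach the other members of $Z$ in the order in which they entered $Z$.

Suppose $u$ approaches $j$, and let $y$ be a current neighbor of $u$ that was originally at distance at least three from $j$. The current distance from $j$ to $y$ is still at least three. Indeed, a path avoiding $u$ is an original path, and a path through $u$ has length at least $2+1$. The new link reduces this distance to two, and also reduces $d(j,u)$.

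So $j$ saves at least $w_a>c_j$ if $j\in Q$, and at least $\Gamma+1$ otherwise. All members accept, and (O1) gives the first claim.

An unanchored $u$ can therefore attain its present neighbors together with $a$. If that link is missing, adding it gains at least $w_a-c_u>0$. ∎

### 3.2 Price of anarchy

The optimum has average distance about two. We show that rest points have average cost at most about $3W$. Some players of high degree may pay more, but the players of low degree offset this.

**Theorem 6.**

a) Fix $1\le\beta<\gamma\le\Gamma$. Suppose that link costs lie in $[\gamma,\Gamma]$, weights are at most $\Gamma$, all but $o(N)$ weights are at most $\beta$, and some player is major. Then every rest point satisfies $\mathcal S/\mathcal S_{opt}\le3/2+o(1)$.

b) For all fixed $2\le c_A\le c_B<A$, the two-type game has rest points with $|T_B|\gg|T_A|\gg1$ and $\mathcal S/\mathcal S_{opt}\to3/2$.

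*Proof.* Part b) is proved in Appendix A.1. For a), inequality (2) gives $\mathcal S_{opt}\ge2NW-o(N^2)$. It suffices to show $\mathcal S\le3NW+o(N^2)$.

We use a standard sampling fact (cf. [2]). Any family of at most $N$ sets of players, each of size at least $s$, is met by a set of size $O(N\log N/s)$. Indeed, $\lceil2N\ln N/s\rceil$ uniform samples miss a given set with probability at most $N^{-2}$.

Let $\theta=\lceil N^{1/3}\rceil$. Call a player *high* if its degree is at least $2\theta^2$, and *low* otherwise. Any two high players are within distance three, since otherwise both would gain from a link.

If $|Q|<(\Gamma+1)(2\theta^2+1)$, then $D(a)\le2W+o(N)$ and Lemma 4 finishes the proof. Assume otherwise.

No player has more than $\Gamma$ neighbors in $Q$, since $a$ would link to it. By $(*)$, every member of $Y$ therefore has degree at least $(|Q|-\Gamma)/(\Gamma+1)$ and is high. Lemma 5, applied to a member of $Q$, shows that $Y\ne\emptyset$.

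Let $L\subseteq Z$ be the set of low players and $B$ the set of unanchored high players.

**1. Low players.** Choose a neighbor in $Y$ for every anchored player. By $(*)$, all but $O(N)$ pairs in $Z\times Y$ are within distance two. Likewise, all but $O(N)$ pairs in $Z\times Z$ that have an anchored member are within distance three. Two unanchored players are within distance two by Lemma 5. Low players have $o(N)$ links each, so
$$\sum_{u\in L}C(u)\le|L|\,(3W-w(Y))+o(N^2).$$

**2. Anchored high players.** Let $u$ be such a player, with a neighbor $y\in Y$. Fix a breadth-first tree rooted at $u$. For $t\ne u$, let $M(t)$ be the set of neighbors of $u$ that are within distance two of $t$ in $G-u$. Let $u$ keep only the following links:

- the link to $y$ and its links to low players;
- the first link of a shortest path to each of the at most $\Gamma$ exceptions in $(*)$ for $y$;
- its links to the at most $N/\theta$ neighbors with at least $\theta$ children;
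- $o(N)$ links meeting every $M(t)$ of size at least $\theta$.

The exceptions stay within distance $\Gamma+1$. Every other low player stays within distance three, because its path of length at most two from $y$ either avoids $u$ or ends with a kept link.

We claim that every high $t\ne u$ also stays within distance three. This is clear if $|M(t)|\ge\theta$, so assume $|M(t)|<\theta$.

In $G$, all but at most $\Gamma$ neighbors of $t$ are within distance two of $u$. This is trivial if $t$ is adjacent to $u$. Otherwise $t$ is at distance at least three from more than $2\theta^2-\theta>\Gamma$ neighbors of $u$, and would gain from a link to $u$. So $u$ does not gain from that link, which gives the assertion.

Each of these neighbors of $t$, apart from $u$, lies in $M(t)$ or is a child of a member of $M(t)$. If all members of $M(t)$ had fewer than $\theta$ children, then $\deg(t)\le\theta^2+\Gamma+1<2\theta^2$. So $u$ keeps a link into $M(t)$, proving the claim.

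At a rest point this deviation does not lower $C(u)$. The whole network has at most $2\theta^2N$ links incident to low players. Hence the anchored high players pay at most $3W$ each, plus $o(N^2)$ in total.

**3. Unanchored high players.** Take any $y\in Y$. It is within distance three of all of $Y$, so $(*)$ gives $D(y)\le2W+w(Y)+O(1)$. By Lemma 4,
$$\sum_{u\in B}C(u)\le|B|\,(3W+w(Y))+O(N).$$

**4. Comparing $B$ and $L$.** The major $a$ is adjacent to all of $B\setminus\{a\}$. For each low player, mark the first link of a shortest path to it from $a$. Let $B'$ consist of the members of $B\setminus\{a\}$ that weigh at most $\beta$ and whose link to $a$ is unmarked.

Let $a$ drop its links to $B'$ and then link to a set $R$ of $o(N)$ players that contains a neighbor, other than $a$, of every high player. Distances to low players do not increase, and every high player is within distance two. Thus only the distances to $B'$ can increase, each by at most one.

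The deviation is not profitable, so $(\gamma-\beta)|B'|\le\Gamma|R|$. It follows that $|B|\le|L|+o(N)$.

Adding the three classes gives
$$\mathcal S\le3NW+(|B|-|L|)\,w(Y)+o(N^2)\le3NW+o(N^2).\qquad∎$$

Part a) covers the two-type game for all fixed $1<c_A\le c_B<A$ when $|T_B|\gg|T_A|$. Part b) shows that asymptotic optimality requires some restriction on the initial network.

## 4 Dynamics

### 4.1 Setup & Definitions

The game now starts from the empty network. A player joins at its first turn, and costs count only the players present. A *round* is a minimal stretch of turns in which all $N$ players play.

Let $\omega$ be the largest weight of a minor, $c_A$ the largest link cost of a major, and $c_B$ the smallest link cost of a minor. We assume
$$c_i>3\omega-1\quad\text{for all }i,\tag{3}$$
$$c_B>2c_A.\tag{4}$$
In particular, all link costs exceed $2\omega$, and $c_B>4\omega$. In the two-type game, (3) says $c_A>2$.

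A *median* of a connected graph is a node minimizing the weighted sum of distances within that graph. If a bridge separates the graph, every median lies on a side holding at least half the weight, since otherwise moving to the far end of the bridge lowers the sum. In a tree, a node is a median exactly when no component left by its removal holds more than half the weight [7].

Unequal weights can produce deep trees, so we replace the two stars of [9] by a more flexible structure.

**Definition 7.** A network is *regular* if the following conditions hold.

- **(R1)** The majors form a clique and the minors induce a forest of rooted trees. If a major is present, the roots are exactly the minors adjacent to majors. Otherwise there is only one tree.
- **(R2)** One tree $T$, with root $x$, is distinguished. The other trees and the components of $T-x$ are called *twigs*, and each weighs at most $\omega$. The *top* of a twig is its root, or its node adjacent to $x$. Writing $\delta(y)$ for the distance from $y$ to the top of its twig,
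$$X:=\sum_{y\text{ in a twig}}w_y\,\delta(y)\le w_x-1.$$
- **(R3)** If $w(T)>c_A$, then $x$ is adjacent to all majors and every other root has exactly one major neighbor.

When no minor is present, the last two conditions are void and $w(T)=0$. The network is in *phase 2* if a major is present and $w(T)\le c_A$. Otherwise it is in *phase 1*.

For an active minor $u$, let $U$ consist of $u$ and its descendants. The next lemma is proved in Appendix A.2.

**Lemma 8.** Under (3) and (4), the network is regular after every turn, and turns end as follows.

a) A major $k$ is linked to all other majors. If the root of a tree $F$ has another major neighbor, the only possible link from $k$ into $F$ is to the root. That link is present if $w(F)>c_k$ and absent if $w(F)<c_k$. If the root has no other major neighbor, $k$ has one link into $F$, to a median, which becomes the root.

b) A minor $u$ has one link into each component of $U-u$, to a median.

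c) In phase 1, $x$ leaves its links outside $T$ unchanged. Any other minor has exactly one link outside $U$. If a major is present, this link goes to a major or to $x$.

d) In phase 2, all links of a minor outside $U$ go to majors. Once nonempty, $T$ gains no nodes, and phase 2 is never left.

### 4.2 Results

The proof has two stages. First the trees break into single nodes, which is fast because (R2) bounds the number of deep nodes. Then a positive feedback, of the kind identified in [9], draws all these nodes to one hub.

**Theorem 9.** Assume (3) and (4), and start from the empty network. In any playing order:

a) The game reaches a rest point within $12\omega$ rounds. This network consists of the clique of majors together with links from one hub to all other players.

b) Its social cost satisfies
$$\mathcal S/\mathcal S_{opt}\le1+3\,w(T_A)/W.$$

c) If every player plays once in every $O(N)$ turns, convergence takes $O(\omega N)$ turns. If players are drawn independently and uniformly, the probability of not having converged by turn $t$ is at most $12\omega N\exp(-\lfloor t/(12\omega)\rfloor/N)$.

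*Proof.* After one round all players are present. Define the *core* as $T_A\cup\{x\}$ in phase 1 and as $T_A$ in phase 2. It is a clique. Call the network *simple* if every tree outside the core is attached to it by exactly one link. We call these trees *branches*, and call the attached node the top of its branch. Phase 1 is always simple.

**1. Two rounds of phase 2 make the network permanently simple.** While $w(T)>2\omega$, the root $x$ is the only median of $T$, so it remains the root. Every other node of $T$ leaves at its turn by Lemma 8d. Hence $w(T)\le2\omega$ after one round.

From then on, no major accepts a link from a minor $u$ that already has a major neighbor. The link saves at most $w(U)$ on $U$. On a minor $y\notin U$, it saves at most $w_y$ times the depth of $y$ below its root. The total is at most
$$\omega+X+w(T)-w_x\quad\text{if }u\ne x,\qquad w(T)+X\quad\text{if }u=x.$$
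Both quantities are at most $3\omega-1$.

By Lemma 8a, a major also never ends its turn sharing a root with another major. One more round therefore makes the network simple, and it remains so.

**2. The branches break up.** Consider a period in which the network is simple and the phase is fixed. A non-core node is *deep* if it is not a top. A branch is *bad* if its top is not a median. Let
$$\Phi=3\cdot\#\{\text{deep nodes}\}+\#\{\text{bad branches}\}.$$
Lemma 8 describes three kinds of turn.

- A deep node attaches to the core and splits its branch. This removes one deep node and creates at most two bad branches, so $\Phi$ decreases.
- A core node moves only if one of its branches is bad. It then repairs all its branches, so $\Phi$ decreases.
- A top $u$ preserves the node sets of the components of $U-u$, so $\Phi$ is unchanged.

Thus $\Phi$ decreases in every round that starts with a deep node. Every bad branch contains a deep node, so $n$ deep nodes disappear within $4n$ rounds. In phase 1, $n\le X\le\omega-1$. In phase 2, after step 1, $n\le X+w(T)-w_x\le2\omega-1$.

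**3. One hub collects all leaves.** All branches are now single nodes, and core nodes no longer move. The *load* of a core node is its own weight plus that of its leaves. An active leaf chooses a core node of maximum load, not counting itself.

After a heaviest leaf has played, the load of its host $h$ exceeds every other load by at least that leaf's weight. From then on no leaf leaves $h$, and every other leaf moves to $h$ at its turn. So two rounds produce a rest point. In phase 1 the node $x$ has a leaf, because $w(T)>c_A>\omega$, and therefore $h=x$.

Within $1+(4\omega-2)$ rounds the game has thus converged or entered phase 2. In the latter case, $2+(8\omega-2)$ further rounds suffice. This proves a).

**4. Cost and time.** The final network has diameter at most two. By (2),
$$\mathcal S-\mathcal S_{opt}\le\sum_{ij\in E}(c_i+c_j-w_i-w_j)^++\sum_{ij\notin E}(w_i+w_j-c_i-c_j)^+.$$
Only the $N-1$ hub links contribute to the first sum, each at most $2w(T_A)$. Only major–minor pairs contribute to the second, each at most the major's weight. The total is at most $3(N-1)w(T_A)$. Since $\mathcal S_{opt}\ge(N-1)W$, part b) follows.

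The first claim of c) is immediate. For the second, take $\lfloor12\omega\rfloor$ consecutive blocks of $b=\lfloor t/(12\omega)\rfloor$ turns. Each block omits some player with probability at most $Ne^{-b/N}$. ∎

### 4.3 The cost gap is necessary

Without (4), minor players can rebuild a star that a major player has just abandoned.

**Proposition 10.** Consider the two-type game with non-integral $c_A>3$. Put $\tau=\lfloor c_A\rfloor$, and suppose that $c_A\le c_B<2\tau<A$ and $|T_A|\ge2$. For large $|T_B|$, there is an order in which everybody plays once in every $O(N)$ turns and the game, started from the empty network, never converges. If $|T_B|\gg|T_A|$, then $\mathcal S/\mathcal S_{opt}\ge5/4-o(1)$ infinitely often.

*Proof.* Let $G_s$ be the network in which $T_A\cup\{x\}$ is a clique, the minor $x$ has $s-1$ leaves, and all other minors are leaves of a major $k$. Put $t=\lfloor|T_B|/2\rfloor$. The proof of Lemma 8 does not use (4) for turns of majors, for turns of $x$ in phase 1, or before a major arrives. We may therefore use those cases here.

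A leaf or a minor newcomer in $G_s$ takes a single core link of maximum load. Indeed, Lemma 3 excludes larger sets containing a core node, and by (1) a set containing no core node is worse than $\{k\}$.

Let $\tau+1$ minors join first. They form a star, whose center we call $x$. Then let the majors join, followed by the remaining minors. This yields $G_{\tau+1}$.

From any $G_s$ with $\tau<s\le t$, let leaves of $x$ play until $G_\tau$ is reached. Each moves to $k$. Now let $k$ play. It drops $x$, since $\tau<c_A$.

Next let $t-\tau$ leaves of $k$ play. We claim that each such player $u$ ends with exactly $\{k,x\}$. Let $L$ be the set of other current leaves of $k$, so $|L|>c_B$. The following plan is feasible.

1. Link to the $\tau-1$ leaves of $x$. Each saves at least $A$.
2. Drop $k$ and link to all of $L$. Each member saves at least $2$ on $u$ and $2$ on every leaf of $x$, for a total of at least $2\tau>c_B$.
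3. Link to $x$, which saves at least $|L|$.
4. Drop $L$ and link to $k$, which saves $2+(\tau-1)>c_A$.
5. Drop the leaves of $x$.

The resulting excess is $(c_B-A)+(c_B-1)$. Every other attainable set is worse:

- By Lemma 3, a set containing a major other than $k$ is a singleton. Its excess is at least $c_B-A+|L|$.
- A set without majors has excess at least $c_B-1$.
- The set $\{k\}$ has excess $c_B-A+2\tau-1$.
- A set $\{k,j\}$ with a minor $j\ne x$ leaves some leaf of $x$ at distance at least three. Larger sets pay for additional links.

This proves the claim. Now let $k$ play again. The graph $G-k$ equals $G_t-k$, so by (O3) and Lemma 8a the result is $G_t$.

In $G_t$, give a turn to every player except the leaves of $x$. None of them moves. Then repeat the construction, letting the $\tau-1$ older leaves of $x$ leave first. Each repetition takes $O(N)$ turns and includes every player.

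In $G_t$, asymptotically half the pairs of minors are at distance three. If $|T_B|\gg|T_A|$, then $\mathcal S=(5/2+o(1))N^2$, while a star costs $(2+o(1))N^2$. ∎

For integer weights, Theorem 9 holds with (4) weakened to $c_B>2\lfloor c_A\rfloor$, as noted at the end of Appendix A.2. In the two-type game with non-integral $c_A>3$ and $A>2c_A$, the threshold is therefore exactly $c_B=2\lfloor c_A\rfloor$. Convergence in every order holds above it and fails below it.

## 5 Conclusions

A growing network with many tiers converges quickly to a hub and a clique when minor players are light and pay more than twice as much per link as major players. Without this gap, renegotiation may continue forever. Under the assumptions of Theorem 6, any network in which renegotiation stops is within $3/2+o(1)$ of the optimum.

Our convergence theorem does not cover players of intermediate weight, or the two-type range $1<c_A\le2$ that [9] also considers. Convergence under random orders without the cost gap remains open.

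## Appendix A: Detailed proofs

### A.1 Proof of Theorem 6b

We adapt the affine-plane graph of Albers et al. [1], keeping only a bounded number of parallel classes and adding major players.

Let $r=\lceil c_B\rceil\ge2$ and let $m$ be a large prime. The minors consist of $rm$ *providers* $(i,y)$, with $0\le i<r$ and $y\in\mathbb Z_m$, and $m^2$ *customers* $(\lambda,\mu)\in\mathbb Z_m^2$. The providers with first coordinate $i$ form a clique, called group $i$. Customer $(\lambda,\mu)$ is linked to $(i,\lambda i+\mu)$ for every $i$.

Each provider has $m$ customers. Two providers in different groups share exactly one customer, and two customers share at most one provider.

Add a clique of $m$ majors, divided into $r$ nonempty classes, and link class $i$ to all of group $i$. Almost all players are customers, and almost all pairs of customers are at distance three. Hence $\mathcal S=(3+o(1))m^4$, whereas $\mathcal S_{opt}=(2+o(1))m^4$.

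We check that no player can lower its excess (1).

**Majors.** A major is adjacent to all other majors and to $m$ minors, and is within distance two of everybody. With $s$ links to minors, at least $m(m-s)^+$ customers are farther than two. The expression $(c_A-1)s+m(m-s)^+$ is minimized at $s=m$, so the current set is optimal.

**Providers.** A provider $u$ is within distance two of everybody, and its excess is $O(m)$. With a single link its excess would be at least $m^2-O(m)$.

In $G-u$, the providers and majors associated with other groups are within distance two of everybody. By Lemma 3, it remains to consider sets consisting of majors of $u$'s class, $m-1-p$ providers of its group, and $b$ customers.

Such a set leaves at least $(r-1)(m-b)^+$ providers and $(m+pm-b)^+$ customers farther than two. The change in excess is therefore at least
$$(c_B-1)(b-m-p)+(r-1)(m-b)^++(m+pm-b)^+.$$
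This is at least $pm-(c_B-1)p\ge0$. For $b\le m$ we use $r\ge c_B$, and for $b>m$ we use $c_B\ge2$.

**Customers.** A customer $u$ has excess $r(c_B-1)+m^2-1-r(m-1)$. A single link gives at least $m^2-m-O(1)$, which is worse.

In $G-u$, all majors and all providers not adjacent to $u$ are within distance two of everybody. By Lemma 3, it remains to consider $p\le r$ of its own providers and $b$ customers. The excess is then at least
$$(c_B-1)(p+b)+m^2-1-p(m-1)-b.$$
This is minimized at $p=r$, $b=0$, where it equals the current excess. ∎

### A.2 Proof of Lemma 8

We use induction on turns. The first player creates a regular network. The first minor creates $T=\{x\}$, which satisfies (R2) and (R3). We begin with four estimates.

**(i) Inside a twig.** Suppose a component $P$ of $G-u$ is a subtree of a twig. Compared with one link to its highest node, several links save at most $X<c_u$ in distance. By (O2), $u$ takes one link, to a median.

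**(ii) Around a clique.** Suppose a component of $G-u$ consists of a clique $K\ni x$ and of twigs, possibly pruned, each attached to $K$ by one link at its top. Suppose $u$ has $s\ge2$ links into this component, at most one of them into $K$. Keep only the link into $K$, or replace all of them by a link to $x$ if there is none.

Distances increase only in twigs that contained a neighbor of $u$. The increase at $y$ is at most $\kappa+\delta(y)$, where $\kappa=1$ if $K=\{x\}$ and $\kappa=2$ otherwise.

If there was a link into $K$, the total increase is at most $\kappa(s-1)\omega+X$. Otherwise it is at most $\kappa s\omega+X-w_x$, since $x$ comes closer. Both are at most $\kappa s\omega-1$. This is less than the saving $(s-1)c_u$ if $\kappa=1$, because $c_u>2\omega$. The same holds if $u$ is minor, because $c_B>4\omega$.

**(iii) Re-rooting $T$ at a median $z$ preserves (R2).** We have
$$X-w_x=\sum_{y\in T}w_y\,d_T(x,y)-w(T)+\sum_{y\notin T}w_y\,\delta(y),$$
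where the last sum runs over minors. Replacing $x$ by $z$ does not increase this quantity. If $z\ne x$, the twig containing $z$ holds at least half of $w(T)$, so $w(T)\le2\omega$. Every component of $T-z$ then weighs at most $\omega$.

**(iv) Below a root.** If $F$ is a tree with root $\rho$ and $P$ is a component of $F-\rho$, then
$$\sum_{y\in P}w_y\,(1+d_F(\rho,y))\le2\omega+X\le3\omega-1.$$

**Part a).** By (O3), the major $k$ chooses freely. It links to every other major, since each outweighs $c_k$. Its remaining choice separates over the trees.

Suppose the root $\rho$ of $F$ has another major neighbor. Then $k$ is within distance $2+d_F(\rho,y)$ of each $y\in F$. A link to $j\ne\rho$ helps only in the component of $F-\rho$ containing $j$. By (iv) and (3), it is unprofitable. The link to $\rho$ saves exactly $w(F)$.

Otherwise $F$ is a component of $G-k$. By (i), or by (ii) with $K=\{x\}$, the major takes one link to a median. Condition (R2) is preserved by (iii) if $F=T$, and by the definition of a median if $F$ is a twig.

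Condition (R1) is clear. Condition (R3) holds because twigs weigh less than $c_k$, and $c_k\le c_A$.

**Part b).** This follows from (i). Reattaching at medians does not increase $\sum_{y\in U}w_y\,d_U(u,y)$. So $X$ does not increase, whether $u=x$ or $U$ becomes a twig with top $u$.

**Part c).** Let $K$ consist of $x$ and the majors present. It is a clique, and every twig has one link to it.

The player $x$ wants all its links to majors. Given these, a link into a twig outside $T$ saves at most $\omega+X<c_x$. So its links outside $T$ stay unchanged.

Now let $u\ne x$ and $H=G-U$. Initially $u$ has at most one neighbor in $K$. While it has one, any other member of $K$ would save at most $w(U)+X\le2\omega-1$ by linking to $u$, and refuses. By (ii) and (O2), $u$ ends with one link into $H$, to a median.

If a major is present, every twig holds less than half the weight of $H$, so this median lies in $K$. If no major is present, re-root the tree $H$ at this median using (iii). In both cases $U$ becomes a twig and the network is regular.

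**Part d).** Let $J$ be the set of minor neighbors of $u$ in $H=G-U$ at the end of its turn, and suppose $J\ne\emptyset$. Let $u$ drop $J$ and, if it has no major neighbor, link to one major.

No distance to a major increases. A shortest path to a minor of $H$ either passes through a major, or starts with a link to some $j\in J$ and stays within the tree of $j$. Let $F$ be that tree in $H$, with root $\rho$. After the change, $d(u,y)\le3+d_F(\rho,y)$ for $y\in F$. So the increase in distance cost on minors is at most $\sum_{j\in J}g(j)$, where
$$g(j)=\sum_{y\in F}w_y\,\bigl(2+d_F(\rho,y)-d_F(j,y)\bigr)^+.$$

In phase 2, $w(F)\le c_A$. Thus $g(\rho)=2w(F)\le2c_A$. For $j\ne\rho$, the coefficient is at most one outside the component of $F-\rho$ containing $j$. By (iv),
$$g(j)\le w(F)+3\omega-1\le2c_A.$$

Dropping $J$ saves $|J|c_u>2c_A|J|$ in link costs. A newly added link to a major pays for itself on that major alone. The change is therefore profitable, a contradiction.

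Hence $u$ becomes the root of $U$ and $T$ gains no nodes. The network stays regular and in phase 2. ∎

Assumption (4) was used only to obtain $c_B>4\omega$ in (ii) and $c_B>g(j)$ in part d). For integer weights, both $w(F)$ and $3\omega-1$ are at most $\lfloor c_A\rfloor$ there, so $c_B>2\lfloor c_A\rfloor$ suffices.
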